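# The One-Eighteenth Law: Equilibrium Regret in Learning to Rank under Strategic Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner ranks $N$ agents for $T$ periods by Experiment-Then-Commit, and the agents pay to inflate the signals she observes. Li, Feng and Chen exhibit an approximate equilibrium with regret $\mathcal O(N\log T)$. We determine the regret when agents play an exact, possibly mixed, equilibrium. For every smooth reward $F(q,z)$ with positive cross derivative, and in every equilibrium, regret per period converges to $\frac1{18}\int_0^1F_2(q,q)\,dq$ as $N$ and $T/N$ grow. This is one eighteenth of what the best agent spends on manipulation in the nonatomic equilibrium, whatever the strength of the complementarity. The constant comes from a second-order limit theorem for large all-pay contests: an agent's displacement from his correct position follows a triangular law on a window of order $\sqrt N$ positions. We also find the leading correction to equilibrium inflation. Under cascade rewards, the learner loses a fraction $(1+o(1))/(18N)$ of the optimal reward.

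*Key words:* learning to rank, strategic manipulation, all-pay contests, mixed equilibrium, second-order asymptotics, regret

## 1. Introduction

We consider a learner who must order $N$ agents by quality, using signals that the agents can inflate at a cost. The leading example is a marketplace whose sellers buy fake orders to move up the search results. Li, Feng and Chen (henceforth Li et al.) show that such manipulation can be informative. Under their Experiment-Then-Commit (ETC) policy, corruption budgets act as bids for positions, and in the nonatomic limit better agents bid more. Copying those bids to a finite market gives an $\mathcal O(\log T/T+1/N)$-equilibrium with regret $\mathcal O(N\log T)$.

A tolerance of order $1/N$ is small, but so is the value of one position. At that tolerance, an agent may decline to overtake a neighbor even when doing so is profitable. Li et al. also prove that pure equilibria do not exist in the long-run game. Agents who do take every profitable deviation must therefore randomize, and the committed ranking will contain errors.

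Measuring these errors is difficult for two reasons. Mixed equilibria of contests with many different players and many different prizes are known only for special rewards. The nonatomic limit does not help either, because it contains no errors at all. Our question is therefore: *how much does ETC lose when the agents are actually in equilibrium?*

### 1.1. Overview of Main Results

Let $F(q,z)$ be the mean reward of quality $q$ at position $z$. For a fixed experimentation length, as $N\to\infty$ and $T/N\to\infty$, every equilibrium has regret

$$\mathcal R_T=\Big(\frac1{18}\int_0^1F_2(q,q)\,dq+o(1)\Big)\,T .$$

The limit does not involve the number of agents, the manipulation cost or the noise. It requires the cross derivative $F_{12}$ to be positive, but does not involve its size. The same formula holds for every $o(1/N)$-equilibrium, and this tolerance cannot be enlarged to $\mathcal O(1/N)$. The argument has three steps.

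1. *Step 1: From equilibria to prices.* An equilibrium induces a price for each percentile of the score distribution. At these prices, the agents' percentiles are nearly optimal for them (Proposition 1).

2. *Step 2: Solving the second-order problem.* An agent competes with the population minus himself. This effect has size $1/N$, and we show that it determines a unique limiting pattern of randomization (Proposition 2). Positions and bids follow a triangular law (Theorem 1).

3. *Step 3: Regret.* The triangular law has variance $1/18$, which yields the formula above (Theorem 2). Non-asymptotic bounds show that worst-case equilibrium regret is $\Theta(N+T)$ at all market sizes and horizons (Theorem 3).

### 1.2. Further Analysis and Extensions

The method also covers the cascade model, where an agent's reward depends on who is ranked above him. Private and social losses differ there, but the triangular law persists. The learner obtains a fraction $1-(1+o(1))/(18N)$ of the clairvoyant's reward (Theorem 4).

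## 2. Literature Review

**Learning from manipulated data.** Lykouris et al. (2018) and Golrezaei et al. (2023) study adversarial corruption. Feng et al. (2020) study self-interested arms with given budgets, and Jin et al. (2023) study fake orders with two sellers. The model, the policy, the reduction to a static game and the nonatomic equilibrium used here are all due to Li et al. Their regret bound concerns one approximate equilibrium. Ours concerns all exact equilibria, and the two results are consistent.

**Large contests.** Olszewski and Siegel (2016) prove, in great generality, that equilibria of contests with many players and prizes approach the assortative allocation. In our setting, this first-order statement corresponds to a loss of $o(N)$ per period. We show that the loss is bounded and identify its limit, together with the fluctuations of positions and bids. Rank-based mean field games and their finite-player approximations are studied by Bayraktar et al. (2019) and Nutz and Zhang (2019).

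**Contests with heterogeneous prizes.** The closest work is Bulow and Levin (2006). Their wage competition is strategically the noiseless version of our game with a reward that is linear in position. They construct its mixed equilibrium and show that competition is local, with pools of square-root size in their multiplicative example. They also show that wages are compressed and that the inefficiency is small relative to the redistribution. For linear rewards, the $\sqrt N$ scale and the sign of our inflation correction are thus theirs, and our candidate law is the one their indifference conditions suggest. Xiao (2016) treats quadratic and geometric prize sequences.

These analyses solve the finite game. We do not, which allows us to cover general rewards, noisy scores, approximate equilibria and cascade externalities. We know of no earlier second-order limit theorem for this class of games, nor of an earlier statement of the constant. One step of our proof tests two solutions against each other, an idea borrowed from the uniqueness argument of Lasry and Lions (2007). In our problem the cross term in that argument vanishes, so further steps are needed.

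## 3. Model, ETC, and the Budget Competition Game

### 3.1. Problem Setup

Let $N\ge2$ and $n=N-1$. Agent $i\in[N]$ has quality $q^i=(i-1)/n$. A ranking $\sigma$ is a bijection from $[N]$ to $\{0,1/n,\dots,1\}$, where $1$ is the top position. In period $t$, agent $i$ earns $F(q^i,\sigma_t(i))+\epsilon^i_t$. The shocks are i.i.d., centered and sub-Gaussian with variance proxy $\eta^2$.

ETC displays a predetermined sequence of rankings for $\tau\ge1$ periods. It then sorts the agents by total observed signal, breaks ties by a fixed priority order, and keeps the resulting ranking $\overline\sigma$ until period $T\ge2\tau$. Li et al. experiment with cyclic shifts. Our results hold for any predetermined sequence.

Agent $i$ buys a budget $Tb^i$ at unit cost $c>0$. Spending all of it during experimentation is weakly dominant (Li et al., Proposition 4), and we study the resulting *budget competition game*. In this game, agent $i$ chooses an inflation intensity, or bid, $b^i\ge0$. The ranking $\overline\sigma$ sorts the scores

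$$S^i=b^i+\xi^i,\qquad \xi^i=\frac1T\sum_{t\le\tau}\big[F(q^i,\sigma_t(i))+\epsilon^i_t\big].$$

Up to an additive constant, agent $i$'s utility is $(1-\tau/T)\,\mathbb E F(q^i,\overline\sigma(i))-c\,\mathbb Eb^i$.

An *$\varepsilon$-equilibrium* is a profile of independent random bids from which no agent can gain more than $\varepsilon$ by deviating. Exact equilibria ($\varepsilon=0$) exist when the shocks have a continuous distribution. Indeed, utilities are then continuous and bids above $\|F\|_\infty/c$ are dominated, so the theorem of Glicksberg (1952) applies. For arbitrary shocks, adding an independent uniform variable on $[0,\varepsilon/c]$ to each bid restores continuity and yields an $\varepsilon$-equilibrium for every $\varepsilon>0$.

The learner's regret is

$$\mathcal R_T=T\sum_iF(q^i,q^i)-\mathbb E\sum_{t\le T}\sum_iF(q^i,\sigma_t(i)).$$

### 3.2. Assumptions and the Nonatomic Benchmark

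**Assumption 1.** *The function $F:[0,1]^2\to[0,\infty)$ is twice continuously differentiable, and $F_1$, $F_2$ and $F_{12}$ are positive on $[0,1]^2$.*

Relative to Assumption 2 of Li et al., we add one derivative and require a positive cross derivative. Define

$$\varphi(q)=F_2(q,q),\qquad\gamma(q)=F_{12}(q,q),\qquad\overline\pi(q)=\frac1c\int_0^q\varphi(t)\,dt .$$

The profile $\overline\pi$ is their nonatomic equilibrium. An agent of quality $q$ who buys position $z$ at the nonatomic price, instead of position $q$, loses

$$\ell(q,z):=F(q,q)-F(q,z)+c\overline\pi(z)-c\overline\pi(q)=\int_q^z\!\!\int_q^tF_{12}(s,t)\,ds\,dt .$$

Let $\gamma_0=\min F_{12}$. The double integral gives

$$\ell(q,z)\ge\tfrac{\gamma_0}2(z-q)^2,\qquad|\partial_z\ell(q,z)|\le C|z-q|,\qquad\big|\ell(q,z)-\tfrac{\gamma(q)}2(z-q)^2\big|\le\omega(|z-q|)(z-q)^2, \tag{1}$$

where $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$. Throughout, $C$ denotes a constant that depends only on the primitives $F,c,\eta$ and may change between occurrences.

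The price terms in $\ell$ cancel when summed over a ranking. The regret per commitment period is therefore $L:=\sum_i\mathbb E\,\ell(q^i,\overline\sigma(i))$, and

$$(T-\tau)L\le\mathcal R_T\le TL+CN\tau. \tag{2}$$

**Definition 1.** A sequence of markets with fixed primitives, each with an $\varepsilon$-equilibrium, is in the *long-run regime* if $N\to\infty$, $N\tau/T\to0$ and $N\varepsilon\to0$. The shock distribution, the experimentation schedule and the priority order may vary along the sequence.

## 4. Asymptotic Game Analysis

### 4.1. From Equilibria to Prices

It is convenient to measure scores in percentiles. Give agent $i$ the key $(S^i,\text{priority}_i+\upsilon^i)$, where the priorities are distinct integers and the $\upsilon^i$ are independent uniform variables on $(0,1)$. Order keys lexicographically. The key of a uniformly chosen agent has an atomless law. Let $U^i$ be the distribution function of that law, evaluated at agent $i$'s key.

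The percentiles $U^i$ are independent, and sorting them gives $\overline\sigma$ almost surely. Their distribution functions satisfy

$$\sum_iG^i(u)=Nu,\qquad u\in[0,1]. \tag{3}$$

Moreover, $S^i=\beta(U^i)$ almost surely, where $\beta$ is the quantile function of the score of a uniformly chosen agent.

We call any family of distribution functions satisfying (3) a *layout*. Each member of a layout is $N$-Lipschitz. In the *sorted layout* $G_0$, agent $i$ has a percentile $X^i$ that is uniform on the cell $[(i-1)/N,i/N]$. This cell contains $q^i$.

At percentile $u$, agent $i$ has position and expected reward

$$Z^i(u)=\frac1n\sum_{j\ne i}\mathbb I\{U^j<u\},\qquad W^i(u)=\mathbb EF(q^i,Z^i(u)).$$

Put $c'=cT/(T-\tau)$ and $\rho=N\varepsilon+N\tau/T+\sqrt{N\tau/T}$.

**Proposition 1. (Percentile prices)** *For every $\varepsilon$-equilibrium there are numbers $w^i\ge W^i(0)$ and an integrable function $P:(0,1)\to[0,\infty)$ such that*

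$$s^i(u):=w^i+P(u)-W^i(u)\ge0\quad\text{for all }i\text{ and }u,$$

$$\sum_i\mathbb Es^i(U^i)\le C\rho,\qquad N\int_0^1|P-c'\beta|\le C\rho .$$

The slack $s^i(u)$ measures how unattractive percentile $u$ is to agent $i$. In the long-run regime the expected slack vanishes, even after summing over all agents.

### 4.2. Solving the Second-Order Problem

The mean of $Z^i(u)$ is $(Nu-G^i(u))/n$, because an agent cannot overtake himself. A Taylor expansion (Appendix C) then gives

$$s^i(u)=a^i+P(u)-c\overline\pi(u)+\ell(q^i,u)+\frac{\varphi(q^i)}NG^i(u)+r^i(u), \tag{4}$$

with constants $a^i$ and small remainders $r^i$. The term $\ell$ pulls an agent toward his correct position, while the term in $G^i$ makes him spread his bids.

To describe how these forces balance, let $Y$ have the triangular density $2(\frac23-y)$ on $[-\frac13,\frac23]$. On that interval its distribution function is $\Phi(y)=1-(\frac23-y)^2$. We have $\mathbb EY=0$ and $\mathbb EY^2=\frac1{18}$. Define

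$$h(q)=\sqrt{\frac{2\varphi(q)}{N\gamma(q)}},\qquad\Lambda(q)=\frac23\int_0^q\gamma(t)h(t)\,dt=\frac{2\sqrt2}{3\sqrt N}\int_0^q\sqrt{\varphi(t)\gamma(t)}\,dt .$$

**Proposition 2. (Uniqueness at second order)** *Let $F$ be twice continuously differentiable, with $F_{12}>0$ on $[0,1]^2$ and $\varphi>0$ on $(0,1]$. Along a sequence $N\to\infty$, let $G$ be a layout and let $U^i\sim G^i$. Let $s^i\ge0$ be functions of the form (4) on $(0,1)$, with $P$ integrable. Suppose that*

*(a) $\sum_i\mathbb E(U^i-q^i)^2=\mathcal O(1)$;*

*(b) $\sum_i\mathbb Es^i(U^i)\to0$;*

*(c) $|r^i(u)|\le R_1(u)+|u-q^i|R_2(u)$, where $R_1,R_2\ge0$ and $N\int_0^1(R_1+R_2^2)\to0$;*

*(d) $|P(u)|\le s^i(u)+Cu$ for all $i$ and $u$.*

*Then, with $Y^i=\Phi^{-1}(G^i(U^i))$,*

$$\sum_i\mathbb E\big(U^i-q^i-h(q^i)Y^i\big)^2\to0\qquad\text{and}\qquad\int_0^1|P-c\overline\pi+\Lambda|=o(N^{-1/2}).$$

**Proof sketch and key intuition.** Write $u=q+h(q)y$. At the price $c\overline\pi-\Lambda$, the part of (4) that depends on $u$ is approximately

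$$\frac{\varphi(q)}N\Big[y^2-\frac43y+G^i\Big].$$

If $G^i=\Phi(y)$, the bracket is constant on $[-\frac13,\frac23]$ and larger elsewhere. The triangular law is therefore one solution.

The work lies in excluding all others. Testing an arbitrary solution against the triangular one confines agents to the same windows, and makes them indifferent across those windows. A rotation of percentiles shows that no mass accumulates at the edges of a window. The constraint (3) then determines the law inside it.

### 4.3. The Triangular Law

**Theorem 1. (Equilibrium positions and inflation)** *Under Assumption 1, in the long-run regime, there are independent copies $Y^1,\dots,Y^N$ of $Y$ such that*

$$\sum_i\mathbb E\big(\overline\sigma(i)-q^i-h(q^i)Y^i\big)^2\to0, \tag{5}$$

$$\frac1N\sum_i\mathbb E\Big|\,b^i-\overline\pi(q^i)-\frac{\varphi(q^i)h(q^i)Y^i-\Lambda(q^i)}c\Big|=o(N^{-1/2}). \tag{6}$$

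In both statements, the error for a typical agent is $o(N^{-1/2})$, while the terms identified have order $N^{-1/2}$. An agent of quality $q$ is spread over about $\sqrt{2N\varphi(q)/\gamma(q)}$ positions. One third of this window lies below his correct position and two thirds lie above it.

By (6), the nonatomic model also overstates manipulation. Total expected spending per period falls short of its nonatomic value by

$$\Big(\frac{2\sqrt2}3\int_0^1(1-q)\sqrt{\varphi(q)\gamma(q)}\,dq+o(1)\Big)\sqrt N .$$

## 5. Performance Guarantees

### 5.1. The Limiting Regret

**Theorem 2. (The one-eighteenth law)** *Under Assumption 1, in the long-run regime,*

$$\frac{\mathcal R_T}T\longrightarrow\frac1{18}\int_0^1F_2(q,q)\,dq=\frac{c\,\overline\pi(1)}{18}.$$

A displacement $x$ costs about $\gamma x^2/2$, and the mean squared displacement is $\varphi/(9N\gamma)$. The factor $\gamma$ cancels: weaker complementarity makes errors cheaper and, in exact compensation, larger.

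For example, $F=q+z+aqz$ with $a>0$ has limiting regret $(1+a/2)/18$ per period. This does not vanish as $a\downarrow0$, although every ranking is optimal at $a=0$. For the numerical example of Li et al., $F=(q+1)(z+1)$, the regret is asymptotic to $T/12$.

**Remark 1.** The condition $N\varepsilon\to0$ cannot be weakened to $N\varepsilon=\mathcal O(1)$. With $\tau=1$ and $T=N^2$, Theorems 4 and 5 of Li et al. give an $\mathcal O(1/N)$-equilibrium with $\mathcal R_T/T\to0$.

### 5.2. Guarantees in the Pre-limit

**Theorem 3. (Regret at every market size)** *Under Assumption 1, there are constants $C,\kappa>0$, depending only on $F,c,\eta$, such that the following hold for all $N\ge2$, all $T\ge2\tau$ and every $\varepsilon$-equilibrium.*

*(i) $\mathcal R_T\le C(N\tau+T+NT\varepsilon)$.*

*(ii) If $\varepsilon\le\kappa/N$ and $T\ge N\tau/\kappa$, then $\mathcal R_T\ge\kappa T$.*

The learner does not know the qualities, so her first ranking may be the reverse of the correct one. By (1), that period alone costs at least $\gamma_0N/6$. Hence, for fixed $\tau$ and the worst labeling of the agents, every exact equilibrium has regret $\Theta(N+T)$.

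ETC thus fails to achieve sublinear regret in equilibrium for any fixed $N$. On the other hand, its long-run loss per period stays bounded as the market grows.

## 6. The Cascade Reward Model

We use the cascade model and scaling of Li et al. (Section 6.2). In each period, a Poisson number of users with mean $\lambda N$ scan the ranking from the top. A user who reaches agent $i$ gives him a unit reward and stops with probability $q^i/N$. Otherwise, the user leaves with probability $1/N$. Agent $i$'s mean reward is therefore

$$\lambda q^i\prod_{j:\,\sigma(j)>\sigma(i)}\Big(1-\frac{q^j}N\Big)\Big(1-\frac1N\Big).$$

The game and the regret are defined as before, with primitives $\lambda$ and $c$. Let

$$\Psi(z)=\exp\Big(\frac{z^2}2+z-\frac32\Big),\qquad\widetilde F(q,z)=\lambda q\Psi(z).$$

The function $\widetilde F$ is the nonatomic reward found by Li et al.

**Theorem 4. (The law under cascade rewards)** *In the long-run regime, (5) and (6) hold with all quantities computed from $\widetilde F$. In particular, $h(q)=\sqrt{2q/N}$. Moreover,*

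$$\frac{\mathcal R_T}T\longrightarrow\frac\lambda{18}\int_0^1q\Psi(q)\,dq .$$

*Equivalently, the regret is a fraction $(1+o(1))/(18N)$ of the clairvoyant's total reward.*

This limit differs from the value that Theorem 2 would assign to $\widetilde F$. A displaced agent also changes the traffic that reaches other agents, and he ignores this effect when bidding. The bids are governed by $\widetilde F$, but the learner's loss requires a separate calculation.

## 7. Concluding Remarks

Competition in corruption budgets sorts agents only to within order $\sqrt N$ positions. The remaining disorder has the same limiting shape in every equilibrium, and its cost is given by a single integral.

Three limits of the analysis suggest further work. Theorem 1 describes the typical agent and gives no rate of convergence, so it is silent about the agents at the very top and bottom. The proof uses $F_{12}>0$, and other constants may arise when the cross derivative vanishes on the diagonal. Finally, the lower bounds concern ETC and do not restrict other policies.

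## References

Bayraktar, E., J. Cvitanić, Y. Zhang. 2019. Large tournament games. *Annals of Applied Probability* **29**(6). arXiv:1811.00076.

Bulow, J., J. Levin. 2006. Matching and price competition. *American Economic Review* **96**(3) 652–668.

Feng, Z., D. Parkes, H. Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *International Conference on Machine Learning*, 3092–3101.

Glicksberg, I. L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* **3**(1) 170–174.

Golrezaei, N., V. Manshadi, J. Schneider, S. Sekar. 2023. Learning product rankings robust to fake users. *Operations Research* **71**(4) 1171–1196.

Jin, C., L. Yang, K. Hosanagar. 2023. To brush or not to brush: Product rankings, consumer search, and fake orders. *Information Systems Research* **34**(2) 532–552.

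Lasry, J.-M., P.-L. Lions. 2007. Mean field games. *Japanese Journal of Mathematics* **2**(1) 229–260.

Li, Q., Y. Feng, H. Chen. Learning to rank under strategic corruption: A nonatomic approach. Manuscript.

Lykouris, T., V. Mirrokni, R. Paes Leme. 2018. Stochastic bandits robust to adversarial corruptions. *ACM Symposium on Theory of Computing*, 114–122.

Nutz, M., Y. Zhang. 2019. A mean field competition. *Mathematics of Operations Research* **44**(4). arXiv:1708.01308.

Olszewski, W., R. Siegel. 2016. Large contests. *Econometrica* **84**(2) 835–854.

Xiao, J. 2016. Asymmetric all-pay contests with heterogeneous prizes. *Journal of Economic Theory* **163** 178–221.

## Appendix

### A. Percentile Prices (Proposition 1)

Divide utilities by $1-\tau/T$. Agent $i$ then maximizes $\mathbb EF(q^i,\overline\sigma(i))-c'\mathbb Eb^i$ to within $2\varepsilon$, and $c'\le2c$. Comparison with the zero bid shows that $\mathbb Eb^i\le C(1+\varepsilon)$. Define

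$$w^i=\mathbb EW^i(U^i)-c'\mathbb Eb^i+2\varepsilon .$$

No deviation earns more than $w^i$. The zero bid gives $w^i\ge F(q^i,0)=W^i(0)$.

We also have $|\xi^i|\le\zeta^i:=(\tau\|F\|_\infty+|\sum_{t\le\tau}\epsilon_t^i|)/T$. The $\zeta^i$ are copies of a variable $\zeta$ with $\mathbb E\zeta\le\delta:=(\|F\|_\infty+\eta)\tau/T$.

**Step 1: Close pairs of scores are rare.** Suppose agent $i$ adds $x>0$ to his bid. He passes every agent ranked above him whose score is less than $S^i+x$, and gains at least $(\min F_2)/n$ for each. Summing the equilibrium inequalities over $i$ gives

$$\frac{\min F_2}n\sum_{i<j}\mathbb P(|S^i-S^j|<x)\le N(c'x+2\varepsilon).$$

Let $S,S'$ be independent, each with quantile function $\beta$. They come from the same agent with probability $1/N$. Taking limits from above in $x$, we obtain

$$\mathbb P(|S-S'|\le x)\le C(x+\varepsilon+1/N),\qquad x\ge0. \tag{A.1}$$

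**Step 2: Bidding for a percentile.** Let $\nu=\sqrt{\delta/N}$, take $\zeta$ independent of $(S,S')$, and put

$$\chi(u)=\mathbb P\big(\beta(u)+\nu-\zeta\le S'\le\beta(u)\big).$$

Suppose agent $i$ bids $\beta(u)_++\nu$. An opponent with $U^j<u$ has $S^j\le\beta(u)$, and can be ranked above $i$ only if $S^j\ge\beta(u)+\nu-\zeta^i$. The expected number of such opponents is at most $N\chi(u)$. Agent $i$'s expected reward is thus at least $W^i(u)-2\|F_2\|_\infty\chi(u)$. It follows that $s^i\ge0$ for

$$P(u):=c'\big(\beta(u)_++\nu\big)+2\|F_2\|_\infty\chi(u).$$

**Step 3: The total slack.** By (A.1) and Markov's inequality,

$$\int_0^1\chi\le\mathbb P(\zeta\ge\nu,\ |S-S'|\le\zeta)\le C\Big(\delta+\varepsilon+\frac\delta{\nu N}\Big).$$

Bids are nonnegative, so $\int(\beta_+-\beta)\le\delta$. Hence $N\int|P-c'\beta|\le C\rho$. Finally, $N\int\beta=\sum_i\mathbb E(b^i+\xi^i)$, and (3) gives

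$$\sum_i\mathbb Es^i(U^i)=2N\varepsilon+c'\sum_i\mathbb E\xi^i+N\int_0^1(P-c'\beta)\le C\rho.\qquad\blacksquare$$

All layouts have the same total price $N\int P$. Proposition 1 therefore implies

$$\sum_i\int W^i\,d\widehat G^i\le\sum_i\int W^i\,dG^i+C\rho\qquad\text{for every layout }\widehat G. \tag{A.2}$$

### B. Uniqueness at Second Order (Proposition 2)

Write $\varphi^i=\varphi(q^i)$, $H=1/\lceil\sqrt N\rceil$ and $\bar h=\max h=\Theta(H)$. We take $N$ large. The parameters $\theta,q_0\in(0,1)$ below are held fixed as $N\to\infty$. Constants $C$ may depend on the constants in (a) and (d), but not on $\theta$ or $q_0$. Constants $C_0$ may also depend on $q_0$.

Set $r^i=0$ outside $(0,1)$. Suppose the laws of $\widehat U^1,\dots,\widehat U^N$ sum to at most $N$ times Lebesgue measure, and $\sum_i\mathbb E(\widehat U^i-q^i)^2=\mathcal O(1)$. Then (c) and the Cauchy–Schwarz inequality give

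$$\sum_i\mathbb E|r^i(\widehat U^i)|\le N\!\int R_1+\mathcal O(1)\Big(N\!\int R_2^2\Big)^{1/2}\to0. \tag{B.1}$$

**Step 1: Construct a triangular layout.** Split the agents into consecutive groups with between $N^{3/4}$ and $3N^{3/4}$ members. For a given group, let $J=[x,x']$ be the union of its cells, and set $h^i=h(x')>0$ for its members. By uniform continuity, $\max_i|h^i-h(q^i)|=o(H)$.

Let $\mathrm{proj}_J$ be the nearest-point map onto $J$. Take copies $Y,Y'$ of the triangular variable, independent of each other and of $X^i$. Define

$$M_J(v)=\mathbb E\,\mathrm{proj}_J(v-h^iY'),\qquad U^i_*=M_J(X^i+h^iY).$$

The function $(M_J-x)/|J|$ is the continuous distribution function of $X^i+h^iY$ when $i$ is uniform in the group. So $U^i_*$ is uniform on $J$ for such $i$, and the laws $G^i_*$ of the $U^i_*$ form a layout. Since $|Y-Y'|\le1$, we have $|U^i_*-q^i|\le\bar h+1/N\le2\bar h$.

Call agent $i$ *interior* if $q^i$ is at distance at least $2\bar h$ from both ends of $J$. All but $\mathcal O(N^{3/4})$ agents are interior. For these agents the projection has no effect, so $\mathbb EY'=0$ gives $U^i_*=X^i+h^iY$. Consequently,

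$$\sum_i\mathbb E\big(U^i_*-q^i-h(q^i)Y\big)^2\to0. \tag{B.2}$$

**Step 2: Compute its slack.** Define the window $I^i=q^i+h^i[-\frac13,\frac23]$, the distance $d^i(u)=\mathrm{dist}(u,I^i)$, and

$$t^i(u)=\ell(q^i,u)-\Lambda(u)+\Lambda(q^i)+\frac{\varphi^i}N\Big(G^i_*(u)-\frac59\Big).$$

Fix a large constant $K$ with $KH\ge2\bar h+H$. For $|u-q^i|\ge KH$, the bounds (1) and $|\Lambda'|\le CH$ give $t^i(u)\ge\frac{\gamma_0}4(u-q^i)^2\ge\frac{\gamma_0}4d^i(u)^2$. For $|u-q^i|\le KH$, both $t^i(u)$ and $d^i(u)^2$ are $\mathcal O(1/N)$.

Now let $i$ be interior, with $|u-q^i|\le KH$ and $y=(u-q^i)/h^i$. We make four replacements in turn:

- $\ell(q^i,u)$ by $\gamma(q^i)(u-q^i)^2/2$;
- $\Lambda(u)-\Lambda(q^i)$ by $\frac23\gamma(q^i)h^i(u-q^i)$;
- $\varphi^i/N$ by $\gamma(q^i)(h^i)^2/2$;
- $G_*^i(u)$ by $\Phi(y)$.

Each changes $t^i(u)$ by $o(1/N)$, uniformly in $i$ and $u$. The first three use (1) and uniform continuity, and the last uses $|G^i_*(u)-\Phi(y)|\le2/(Nh^i)$. We obtain

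$$t^i(u)=\frac{\gamma(q^i)(h^i)^2}2\,\psi(y)+o(1/N),\qquad\psi(y):=\Big(y-\frac23\Big)^2-1+\Phi(y). \tag{B.3}$$

If $y$ is at distance $d$ from $[-\frac13,\frac23]$, then $d^2\le\psi(y)\le d^2+2d$. Also, $d^i(U^i_*)\le1/N$ for interior agents. Hence there are numbers $\alpha^i\ge0$ with $\sum_i\alpha^i\to0$ such that, for all agents,

$$t^i(u)\ge\frac{\gamma_0}4d^i(u)^2-\alpha^i\ \text{ on }[0,1],\qquad|t^i(U^i_*)|\le\alpha^i. \tag{B.4}$$

**Step 3: Test the two layouts against each other.** Let $D^i=G^i-G^i_*$ and $B=P-c\overline\pi+\Lambda$. By (4), there are constants $\tilde a^i$ with

$$f^i:=s^i-t^i-r^i=\tilde a^i+B+\frac{\varphi^i}ND^i. \tag{B.5}$$

The function $D^i$ is Lipschitz and vanishes at $0$ and $1$. Therefore $\int dD^i=0$ and $\int D^i\,dD^i=0$. Since $\sum_iD^i=0$, it follows that $\sum_i\int f^i\,dD^i=0$. Together with (b), (B.1) and (B.4), this gives

$$\sum_i\mathbb Es^i(U^i_*)+\sum_i\mathbb Et^i(U^i)=\sum_i\mathbb Es^i(U^i)+\sum_i\mathbb Et^i(U^i_*)+o(1)=o(1).$$

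By $s^i\ge0$ and (B.4), both sums on the left tend to zero. Using (B.1) and (B.4) again,

$$\sum_i\mathbb E\,d^i(U^i)^2\to0,\qquad\sum_i\mathbb E|f^i(U^i_*)|\to0. \tag{B.6}$$

**Step 4: Mass does not concentrate.** Divide $(0,1]$ into intervals of length $H$. Within each, send $u$ to $u-\theta H$ if that point is still in the interval, and to $u+(1-\theta)H$ otherwise. Call the second case a wrap. This map preserves Lebesgue measure, so the images $\widehat U^i$ of the $U^i$ form a layout. By (3),

$$\sum_i\mathbb P(U^i\text{ wraps})=N\theta,\qquad\sum_i\mathbb E(\widehat U^i-U^i)^2=NH^2\theta(1-\theta)\le\theta .$$

By (b) and $s^i\ge0$, we have $\sum_i\mathbb E[s^i(\widehat U^i)-s^i(U^i)]\ge-o(1)$. Expand this difference using (4). The terms $a^i$ and $P-c\overline\pi$ cancel, and the remainders are $o(1)$ by (B.1). By (1), (a) and Cauchy–Schwarz, the terms in $\ell$ contribute at most

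$$C\sum_i\mathbb E\big[|\widehat U^i-U^i|\,(|U^i-q^i|+H)\big]\le C\sqrt\theta .$$

Finally, $G^i(\widehat U^i)\le G^i(U^i-\theta H)+\mathbb I\{U^i\text{ wraps}\}$. Therefore

$$\frac1N\sum_i\varphi^i\,\mathbb E\big[G^i(U^i)-G^i(U^i-\theta H)\big]\le C\sqrt\theta+o(1).$$

The expectation here is half the probability that two independent draws from $G^i$ lie within $\theta H$ of each other. Let $\mu^i$ be the largest mass that $G^i$ gives to an interval of length $\theta H$. The expectation is then at least $(\mu^i)^2/2$. Since $\varphi$ is bounded away from zero on $[q_0,1]$, Cauchy–Schwarz gives

$$\frac1N\sum_{i:\,q^i\ge q_0}\mu^i\le C_0\theta^{1/4}+o(1). \tag{B.7}$$

**Step 5: Identify the law inside the windows.** Partition the line into bins of length $\theta H$, with an offset to be chosen. For a function $g$ and a bin $A$, write $g(A)$ for the increment of $g$ across $A$. Call agent $i$ *active* in $A$ if he is interior, $q^i\ge q_0$, and the $\theta H$-neighborhood of $A$ lies in $I^i$.

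For an interior agent, consider the points of $I^i$ at distance at least $\theta H$ from its ends. At these points the density of $G_*^i$ is at least $2(\theta H-1/N)/\bar h^2\ge\theta/(CH)$. Bound $|f^i(A)|$ by the sum of $|f^i|$ at the two endpoints of $A$. Averaging over a uniform offset and using (B.6) gives

$$\mathbb E_{\rm offset}\sum_A\sum_{i\text{ active}}|f^i(A)|\le\frac C{\theta^2}\sum_i\mathbb E|f^i(U^i_*)|\to0 .$$

Fix an offset at which the double sum is at most its mean.

In each bin that has an active agent, let $\varphi_A$ be the value of $\varphi^i$ for one such agent, and put $x_A=-NB(A)/\varphi_A$. By (B.5), every active agent satisfies

$$D^i(A)-x_A=\Big(1-\frac{\varphi^i}{\varphi_A}\Big)D^i(A)+\frac{Nf^i(A)}{\varphi_A}.$$

Agents active in the same bin have qualities within $\mathcal O(H)$ of each other, so $\varphi^i/\varphi_A\to1$ uniformly. Also $\sum_A|D^i(A)|\le2$. Thus

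$$\sum_A\sum_{i\text{ active}}|D^i(A)-x_A|=o(N).$$

In each bin, the triangle inequality gives

$$\sum_{i\text{ active}}|D^i(A)|\le2\sum_{i\text{ active}}|D^i(A)-x_A|+\Big|\sum_{i\text{ active}}D^i(A)\Big| .$$

Since $\sum_iD^i(A)=0$, the last term is at most $\sum_{i\text{ inactive}}|D^i(A)|$. Hence

$$\sum_A\sum_i|D^i(A)|\le2\sum_A\sum_{i\text{ inactive}}\big[G^i(A)+G^i_*(A)\big]+o(N).$$

Agents who are not interior, or who have $q^i<q_0$, contribute at most $4q_0N+o(N)$ to the right side. For any other agent, the bins in which he is inactive are covered by $\{d^i>\theta H\}$ and two intervals of length $3\theta H$. Their $G^i$-mass is at most $\mathbb E\,d^i(U^i)^2/(\theta H)^2+6\mu^i$. Their $G^i_*$-mass is at most $C_0\theta$, because $d^i(U_*^i)\le1/N$ and the density of $G_*^i$ is at most $2/h^i$. By (B.6) and (B.7),

$$\limsup_{N\to\infty}\frac1N\sum_i\sum_A|D^i(A)|\le4q_0+C_0\theta^{1/4}. \tag{B.8}$$

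We draw two conclusions, each by letting $\theta\to0$ and then $q_0\to0$. First, monotonicity gives $\|D^i\|_\infty\le\sum_A|D^i(A)|+\max_AG^i_*(A)$. The last term is at most $C_0\theta$ for interior agents with $q^i\ge q_0$, so

$$\frac1N\sum_i\|D^i\|_\infty\to0. \tag{B.9}$$

Second, $U^i$ and $U^i_*$ can be coupled to fall in the same bin, except with probability at most $\sum_A|D^i(A)|$. In all cases $|U^i-U^i_*|\le d^i(U^i)+CH$. For the quadratic Wasserstein distance $\mathcal W_2$, this yields

$$\sum_i\mathcal W_2(G^i,G^i_*)^2\le\theta^2+2\sum_i\mathbb E\,d^i(U^i)^2+CH^2\sum_i\sum_A|D^i(A)| .$$

By (B.6) and (B.8), the left side tends to zero. On the line, the monotone coupling attains $\mathcal W_2$. Together with (B.2) and the triangle inequality, this proves the first claim of the proposition.

**Step 6: Identify the price.** Let $v=\pm\theta H$. Whenever $U^i_*+v\in(0,1)$, the inequality $s^i(U_*^i+v)\ge0$ and (B.5) give

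$$\big(B(U^i_*)-B(U^i_*+v)\big)_+\le|f^i(U^i_*)|+\frac{2\varphi^i}N\|D^i\|_\infty+|r^i(U^i_*+v)|+|t^i(U^i_*+v)| .$$

Take expectations on this event and sum over $i$. The first three terms contribute $o(1)$, by (B.6), (B.9) and (B.1). In the last term, agents who are not interior contribute $o(1)$ in total.

For an interior agent, put $x=\theta H+1/N$. The point $U^i_*+v$ is always within $x$ of $I^i$, and it lies outside $I^i$ with probability at most $2x/h^i$. By (B.3) and $\psi\le d^2+2d$, this agent contributes at most $Cx^2+o(1/N)$. Using both signs of $v$, we get

$$N\int_0^{1-\theta H}|B(u+\theta H)-B(u)|\,du\le C\theta^2+o(1).$$

Next, (d) gives $|B(u)|\le s^i(u)+Cu$. Integrating over $(0,\theta H)$ against $dG^i$ and summing over $i$, we obtain $N\int_0^{\theta H}|B|\le C\theta^2+o(1)$. Telescoping in steps of length $\theta H$ now gives

$$\int_0^1|B|\le\Big\lceil\frac1{\theta H}\Big\rceil\frac{C\theta^2+o(1)}N\le\big(C\theta+o(1)\big)N^{-1/2}.$$

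Since $\theta$ is arbitrary, the second claim follows. $\blacksquare$

### C. Equilibrium and Regret (Theorems 1–3)

**Preliminaries.** The position $Z^i(u)$ has mean $u+(u-G^i(u))/n$. Its variance is at most

$$V(u):=\frac1{n^2}\sum_jG^j(u)\big(1-G^j(u)\big)\le\frac1N .$$

Taylor's theorem gives, uniformly in $i$ and $u$,

$$W^i(u)=F(q^i,u)+F_2(q^i,u)\frac{u-G^i(u)}n+\mathcal O\big(V(u)+N^{-2}\big). \tag{C.1}$$

In particular, $W^i(u)=F(q^i,u)+\mathcal O(1/N)$.

We have $L=\sum_i[F(q^i,q^i)-\mathbb EW^i(U^i)]$. Applying (A.2) with $\widehat G=G_0$ therefore bounds $L$ by $C(1+\rho)$. By (3) and the definition of $\ell$, we also have $\sum_i\mathbb E\ell(q^i,U^i)=L+\mathcal O(1)$. With (1), this gives

$$L\le C(1+\rho),\qquad Q(G):=\sum_i\mathbb E(U^i-q^i)^2\le C(1+\rho). \tag{C.2}$$

Next, $G^j(u)(1-G^j(u))\le|G^j(u)-\mathbb I\{u\ge q^j\}|$, and the right side integrates to $\mathbb E|U^j-q^j|$. Hence

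$$N\!\int_0^1V\le C\sqrt{Q(G)/N},\qquad\sum_i\mathbb E\big(\overline\sigma(i)-U^i\big)^2\le N\!\int_0^1V+\frac N{n^2}. \tag{C.3}$$

The bounds (C.3) do not depend on the reward model.

**Proof of Theorem 1.** In the long-run regime, $\rho\to0$. We check the hypotheses of Proposition 2. Condition (a) is (C.2), and (b) follows from Proposition 1.

The middle term of (C.1) equals

$$\frac{\varphi(q^i)}N\big(q^i-G^i(u)\big)+\mathcal O\big(|u-q^i|/N+N^{-2}\big).$$

So (4) holds with $R_1=C(V+N^{-2})$ and $R_2=C/N$, and (C.3) gives (c). For (d), use $w^i\ge W^i(0)$ and $\mathbb EZ^i(u)\le2u$ to get

$$0\le P(u)\le s^i(u)+W^i(u)-W^i(0)\le s^i(u)+Cu .$$

The variables $Y^i=\Phi^{-1}(G^i(U^i))$ are independent copies of $Y$. The first claim of Proposition 2 and (C.3) give (5).

For (6), recall that $b^i=\beta(U^i)-\xi^i$ and $c'-c=o(1/N)$. Proposition 1 and the second claim of Proposition 2 give

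$$\frac1N\sum_i\mathbb E\big|cb^i-c\overline\pi(U^i)+\Lambda(U^i)\big|=o(N^{-1/2}).$$

Now use the expansions

$$c\overline\pi(U^i)=c\overline\pi(q^i)+\varphi(q^i)(U^i-q^i)+\mathcal O\big((U^i-q^i)^2\big),\qquad\Lambda(U^i)=\Lambda(q^i)+\mathcal O\big(N^{-1/2}|U^i-q^i|\big).$$

By (C.2), their errors average to $\mathcal O(1/N)$. By Proposition 2, replacing $U^i-q^i$ with $h(q^i)Y^i$ costs $o(N^{-1/2})$ on average. $\blacksquare$

**Proof of Theorem 2.** Put $\Delta^i=\overline\sigma(i)-q^i$ and $\mathcal E=\sum_i(\Delta^i-h(q^i)Y^i)^2$. By (5), $\mathbb E\mathcal E\to0$. If $|\Delta^i|>2\bar h$, then $|\Delta^i|\le2|\Delta^i-h(q^i)Y^i|$. Hence

$$\sum_i\omega(|\Delta^i|)(\Delta^i)^2\le4N\bar h^2\omega(2\bar h)+C\mathcal E,$$

and the expectation of the right side tends to zero. By (1), (5) and $\mathbb EY^2=1/18$,

$$L=\sum_i\frac{\gamma(q^i)}2\cdot\frac{h(q^i)^2}{18}+o(1)=\frac1{18N}\sum_i\varphi(q^i)+o(1).$$

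The theorem now follows from (2). $\blacksquare$

**Proof of Theorem 3.** Part (i) follows from (2), (C.2) and $\sqrt{N\tau T}\le N\tau+T$.

If (ii) fails for every $\kappa$, there is a sequence of markets and $\varepsilon$-equilibria with $\rho\to0$ and $L\to0$. By Theorem 2, $N$ is bounded along this sequence, so we may take it to be constant. Layouts are $N$-Lipschitz, so along a subsequence they converge uniformly to a layout $G$. Each $W^i(u)$ is a fixed polynomial in the $G^j(u)$, so these functions converge uniformly too. The limit satisfies (A.2) with $\rho=0$, and has $L=0$.

By (1), $L=0$ forces $U^1<\dots<U^N$ almost surely. Independence and (3) then give $G=G_0$.

Let $g_i=F(q^i,1/n)-F(q^i,0)>0$. Under $G_0$, the function $W^1$ is constant on the first cell and rises linearly by $g_1$ across the second. The function $W^2$ rises linearly by $g_2$ across the first cell and is constant on the second. Let agents 1 and 2 exchange the top $\theta$-fractions of their cells. This is a layout, and it changes the left side of (A.2) by

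$$\theta\Big(1-\frac\theta2\Big)g_1-\frac{\theta^2}2g_2 .$$

For small $\theta$ this is positive, which contradicts (A.2). $\blacksquare$

### D. The Cascade Model (Theorem 4)

Let $p^j=1-(1-q^j/N)(1-1/N)$. Then $1/N\le p^j\le2/N$ and $p^j=(1+q^j)/N+\mathcal O(N^{-2})$. For $\widetilde F$ we have

$$\varphi(q)=\lambda q(1+q)\Psi(q),\qquad\widetilde F_{12}(q,z)=\lambda(1+z)\Psi(z).$$

Thus $\widetilde F$ meets the requirements of Proposition 2.

**Step 1: Prices.** By Poisson splitting, the agents' experimentation rewards are independent. So the $\xi^i$ are independent and nonnegative, with means at most $\lambda\tau/T$. Define percentiles as in Section 4.1. Agent $i$'s expected reward at percentile $u$ is now

$$W^i(u)=\lambda q^i\prod_{j\ne i}\big[1-p^j(1-G^j(u))\big].$$

The bid $\beta(u)+\tau/T$ beats every opponent with $U^j<u$. Define $w^i$ as in Appendix A and put $P=c'(\beta+\tau/T)$. Then $s^i\ge0$ and $w^i\ge W^i(0)$, and the slack identity in Step 3 of Appendix A still holds. Proposition 1 and (A.2) therefore remain valid.

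**Step 2: Verify the hypotheses of Proposition 2.** Let $\Psi_N(u)=\prod_j[1-p^j(1-G^j(u))]$. Then

$$W^i(u)=\lambda q^i\Psi_N(u)\Big[1+\frac{(1+q^i)(1-G^i(u))}N\Big]+\mathcal O(N^{-2}). \tag{D.1}$$

Differentiating and using (3), we have almost everywhere

$$\tfrac1{16}\le(1-1/N)^{2N}\le\Psi_N\le\Psi_N'\le2 .$$

Put $k_G(u)=\sum_i|q^i-u|\,|G^i(u)-\mathbb I\{u\ge q^i\}|$, so that $\int k_G=Q(G)/2$. Since $\sum_i(G^i-G^i_0)=0$,

$$\sum_iq^i(G^i-G_0^i)(u)=\sum_i(q^i-u)(G^i-G^i_0)(u)=k_G(u)-k_{G_0}(u).$$

Apply (A.2) with $\widehat G=G_0$, use $W^i=\lambda q^i\Psi_N+\mathcal O(1/N)$, and integrate by parts. The result is $\int\Psi_N'(k_G-k_{G_0})\le C$. Since $Q(G_0)\le1/N$, we obtain $Q(G)=\mathcal O(1)$. This is (a), and (b) holds by Step 1.

Next,

$$\log\Psi_N(u)=-\frac1N\sum_j(1+q^j)(1-G^j(u))+\mathcal O(1/N)=\log\Psi(u)+\frac{k_G(u)-k_{G_0}(u)}N+\mathcal O(1/N).$$

Hence $g:=\Psi_N-\Psi$ satisfies $\int|g|=\mathcal O(1/N)$. As $g$ is $4$-Lipschitz, $\|g\|_\infty\to0$, and so $N\int g^2\to0$. Equation (D.1) becomes

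$$W^i(u)=\widetilde F(q^i,u)+\lambda ug(u)+\frac{\varphi(q^i)}N\big(1-G^i(u)\big)+\lambda(q^i-u)g(u)+\mathcal O\Big(\frac{|g(u)|+|u-q^i|}N+\frac1{N^2}\Big).$$

Thus (4) and (c) hold with the price $P(u)-\lambda ug(u)$, and with $R_1=C(|g|/N+N^{-2})$ and $R_2=C(|g|+1/N)$. Condition (d) follows as before, since $W^i$ is $2\lambda$-Lipschitz and $|g|\le1$. The new price differs from $P$ by $\mathcal O(1/N)$ in $L^1$. The rest of the proof of Theorem 1 now gives (5) and (6).

**Step 3: The learner's loss.** Let $\boldsymbol e$ be the quality-based ranking. Let $\Pi_k(\sigma)$ be the product of $1-q^j/N$ over the top $k$ agents of $\sigma$, with $\Pi_0=1$. The total mean reward per period is

$$\lambda N\sum_{k=1}^N\Big(1-\frac1N\Big)^{k-1}\big(\Pi_{k-1}(\sigma)-\Pi_k(\sigma)\big).$$

Since $\Pi_N$ does not depend on $\sigma$, summation by parts shows that the loss of $\overline\sigma$ relative to $\boldsymbol e$ is

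$$\mathcal L=\lambda\sum_{k=1}^{n}\Big(1-\frac1N\Big)^{k-1}\big[\Pi_k(\overline\sigma)-\Pi_k(\boldsymbol e)\big]. \tag{D.2}$$

The point $x_k=1-(k-\frac12)/n$ separates the top $k$ positions from the rest. Define

$$m_k=\sum_i|q^i-x_k|\,\mathbb I\{x_k\text{ lies between }q^i\text{ and }\overline\sigma(i)\}.$$

Equally many agents cross $x_k$ in each direction, and the derivative of $-\log(1-q/N)$ lies in $[1/N,1/n]$. Therefore

$$\frac{m_k}N\le\log\frac{\Pi_k(\overline\sigma)}{\Pi_k(\boldsymbol e)}\le\frac{m_k}n .$$

We also have $(1-1/N)^{k-1}\Pi_k(\boldsymbol e)=\Psi(x_k)+\mathcal O(1/N)$.

Use $\Delta^i$ and $\mathcal E$ from the proof of Theorem 2, and let $\mathcal Q=\sum_i(\Delta^i)^2$. Then $m_k/N\le\min\{1,\sqrt{\mathcal Q/N}\}$. Because $\sum_{l=1}^d(l-\frac12)=d^2/2$, agent $i$ contributes exactly $n(\Delta^i)^2/2$ to $\sum_km_k$. Substituting in (D.2), and using that $\Psi$ is Lipschitz, gives

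$$\mathcal L=\frac\lambda2\sum_i\Psi(q^i)(\Delta^i)^2+\mathcal O\Big(\sum_i|\Delta^i|^3+\frac{\mathcal Q}N+\mathcal Q\min\big\{1,\sqrt{\mathcal Q/N}\big\}\Big).$$

We have $\mathcal Q\le C+2\mathcal E$ and $\sum_i|\Delta^i|^3\le C(N^{-1/2}+\mathcal E)$. Treating the cases $\mathcal E\le1$ and $\mathcal E>1$ separately, the whole error term is at most $C(N^{-1/2}+\mathcal E)$. Its expectation tends to zero. By (5), with $h(q)^2=2q/N$,

$$\mathbb E\mathcal L=\frac\lambda2\sum_i\Psi(q^i)\frac{2q^i}{18N}+o(1)\longrightarrow\frac\lambda{18}\int_0^1q\Psi(q)\,dq .$$

Experimentation costs at most $\lambda N\tau=o(T)$, so $\mathcal R_T/T$ has the same limit. The clairvoyant earns $N\lambda\int_0^1q\Psi(q)\,dq+\mathcal O(1)$ per period, which gives the final statement of the theorem. $\blacksquare$
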